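# A Kernel Polynomial Proof of the Bank–Chan Theorem on the Composite Step Bi-Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite step bi-conjugate gradient (CSBCG) algorithm of Bank and Chan passes over a zero pivot of the BCG method by advancing two indices at once. Their main theorem concerns exact arithmetic and assumes that the underlying Lanczos process does not break down. It says that CSBCG, with composite steps taken at the zero pivots, computes precisely the well-defined BCG iterates. We give a short, self-contained proof. The search direction is, up to scale, the kernel polynomial of the Lanczos polynomials at the origin, and a step of either size adds the next terms to that kernel. What remains is to check that three inner products vanish.

**Key Words.** Biconjugate gradients, composite step, pivot breakdown, kernel polynomials.

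**AMS(MOS) subject classification.** 65F10

## 1. Introduction

The bi-conjugate gradient (BCG) method [10, 6] carries the short recurrences of the conjugate gradient method [9] over to nonsymmetric systems. These recurrences can fail in two ways. In a *Lanczos breakdown*, the biorthogonal bases of the two Krylov subspaces cannot be extended. In a *pivot breakdown*, the bases can be extended, but the Galerkin condition for the next iterate has no solution.

Bank and Chan [2] removed the second failure by allowing a step of length two. Their main result [2, Theorem 4.5] is that, in the absence of Lanczos breakdown, the resulting CSBCG algorithm runs without breakdown and yields precisely the well-defined BCG iterates. Their proof uses three lemmas on the $2\times2$ pivot and a simultaneous induction on spanning, biorthogonality and block conjugacy. The case of an ordinary step is referred to the classical BCG theory, and a further three-part lemma gives the coefficients used in the implementation.

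In this paper we prove the theorem, directly for the implemented formulas, from a closed form for the search direction. The closed form is preserved for the same reason by both kinds of step, and it makes conjugacy automatic. Only the new residual has to be examined, which takes one inner product for an ordinary step and two more for a composite step. We need no conjugacy induction, no distinction according to the size of the previous step, and no $2\times2$ systems. Nor do we use the classical BCG theorem, a tridiagonal factorization or a determinant identity.

Several earlier approaches are related to ours. Double steps for symmetric indefinite systems go back to Luenberger [11] and Fletcher [6]. The companion paper [1] analyzes CSBCG through the Lanczos tridiagonal matrix, and [2] notes a connection with the Hankel determinants studied by Draux [5]. Formal orthogonal polynomials are a standard tool for treating breakdowns [3, 8], and Chan and Szeto [4] square the CSBCG polynomials to obtain a composite step CGS method. Lemma 2.1 below is standard. The use of unnormalized Lanczos vectors to survive a zero pivot is due to Gutknecht; see [8].

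The closed form also has a history. For the conjugate gradient method it is the identity $p_n=\rho_n\sum_{k\le n}r_k/\rho_k$, with $\rho_k=\|r_k\|^2$, of Hestenes and Stiefel [9]. Kernel polynomials in linear algebra are the subject of Stiefel [12]. For symmetric matrices, Forsgren and Odland [7] use the same sum over unnormalized Lanczos vectors to express minimum residual iterates. The two parts of our Lemma 4.1 are forms of the Christoffel–Darboux formula and the three-term recurrence, although we verify them directly. Our contribution is to take the kernel formula as the induction hypothesis for CSBCG. We are not aware of an earlier proof along these lines.

Section 2 describes the two breakdowns in terms of polynomials, and Section 3 states the algorithm. The proof is in Section 4. Section 5 checks that it covers the other formulation of the composite step and the stepping rule of [2], and Section 6 gives an example. Arithmetic is exact throughout, and no preconditioner is used.

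## 2. Breakdowns and the Lanczos Polynomials

Let $A$ be a real $N\times N$ matrix. Consider $Ax=b$ and $A^T\tilde x=\tilde b$, with initial guesses $x_0,\tilde x_0$ and residuals $r_0,\tilde r_0$. Write $\Pi_k$ for the real polynomials in $t$ of degree at most $k$, with $\Pi_{-1}=\{0\}$, and put

$$K_k=\{f(A)r_0: f\in\Pi_{k-1}\},\qquad K_k^*=\{f(A^T)\tilde r_0: f\in\Pi_{k-1}\}.$$

The BCG iterates of index $k$ are specified by the Galerkin conditions

$$x_k\in x_0+K_k,\quad b-Ax_k\perp K_k^*;\qquad \tilde x_k\in\tilde x_0+K_k^*,\quad \tilde b-A^T\tilde x_k\perp K_k.$$

An iterate is *well-defined* if exactly one vector satisfies its conditions.

For polynomials $f,g$ define

$$\langle f,g\rangle=\big(f(A^T)\tilde r_0\big)^T g(A)r_0=\tilde r_0^T\,(fg)(A)\,r_0 .$$

This bilinear form may be indefinite. It depends only on the product $fg$, so it is symmetric and $\langle tf,g\rangle=\langle f,tg\rangle$. Orthogonality of polynomials always refers to this form.

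The Lanczos process is the Gram–Schmidt orthogonalization of $1,t,t^2,\dots$. It produces monic polynomials $\pi_k$ of degree $k$ with $\pi_k\perp\Pi_{k-1}$, and it continues as long as $h_k=\langle\pi_k,\pi_k\rangle\ne0$. The Lanczos vectors are $\pi_k(A)r_0$ and $\pi_k(A^T)\tilde r_0$.

*Let $m$ be the first index with $h_m=0$.* The vectors $\pi_k(A)r_0$ with $k<m$ are linearly independent by biorthogonality, so $m\le N$. If $\pi_m(A)r_0=0$, the process has exhausted the Krylov subspace and ends normally. If $\pi_m(A)r_0\ne0$, we have a *Lanczos breakdown*. Pivot breakdowns are located by the following lemma.

**LEMMA 2.1.** *Let $0\le k\le m$.*

1. *The polynomials in $\Pi_k$ orthogonal to $\Pi_{k-1}$ are the multiples of $\pi_k$.*
2. *If $\pi_k(0)=0$, no vector satisfies the conditions for $x_k$ or for $\tilde x_k$. Otherwise both iterates are well-defined, and*

$$x_k=x_0+Y(A)r_0,\qquad \tilde x_k=\tilde x_0+Y(A^T)\tilde r_0,\qquad\text{where } 1-tY=\pi_k/\pi_k(0).$$

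*Proof.* If $f=\sum_{j\le k}a_j\pi_j$, then $\langle f,\pi_j\rangle=a_jh_j$, and $h_j\neq0$ for $j<k$. This gives part 1.

The vector $x_0+Y(A)r_0$, with $Y\in\Pi_{k-1}$, has residual $(1-tY)(A)r_0$. It therefore satisfies the Galerkin condition exactly when $1-tY\perp\Pi_{k-1}$, that is, when $1-tY$ is a multiple of $\pi_k$. There is one such $Y$ if $\pi_k(0)\ne0$, and none otherwise. The same argument applies to $\tilde x_k$. □

## 3. The Composite Step Algorithm in Polynomial Form

We state the algorithm of [2, Section 5], leaving out the auxiliary vectors that serve to save matrix-vector products. Each vector has a companion marked by a tilde. The companion obeys the same recurrence, with the same scalars and with $A^T$ in place of $A$.

**Algorithm CSBCG.** Start with $n=0$ and $p_0=r_0$. Write $\rho_k=\tilde r_k^Tr_k$. At index $n$, stop if $\rho_n=0$. Otherwise form

$$\sigma_n=\tilde p_n^TAp_n,\qquad z_{n+1}=\sigma_nr_n-\rho_nAp_n,$$

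$$\theta_{n+1}=\tilde z_{n+1}^Tz_{n+1},\qquad \zeta_{n+1}=\tilde z_{n+1}^TAz_{n+1},\qquad \delta_n=\sigma_n\zeta_{n+1}\rho_n^2-\theta_{n+1}^2 .$$

Then take one of the following steps, or stop if neither is allowed.

*The $1\times1$ step*, allowed if $\sigma_n\ne0$. With $w=\rho_np_n/\sigma_n$, set

$$x_{n+1}=x_n+w,\qquad r_{n+1}=r_n-Aw,\qquad p_{n+1}=r_{n+1}+\frac{\rho_{n+1}}{\rho_n}\,p_n .$$

*The $2\times2$ step*, allowed if $\theta_{n+1}\delta_n\ne0$. With $w=(\zeta_{n+1}\rho_n^3\,p_n+\theta_{n+1}\rho_n^2\,z_{n+1})/\delta_n$, set

$$x_{n+2}=x_n+w,\qquad r_{n+2}=r_n-Aw,\qquad p_{n+2}=r_{n+2}+\frac{\rho_{n+2}}{\rho_n}\,p_n+\frac{\rho_{n+2}\sigma_n}{\theta_{n+1}}\,z_{n+1}.$$

Thus "allowed" means only that the step involves no division by zero.

The recurrences define polynomials $R_n,P_n,Y_n$, starting from $R_0=P_0=1$ and $Y_0=0$, such that

$$r_n=R_n(A)r_0,\qquad p_n=P_n(A)r_0,\qquad x_n=x_0+Y_n(A)r_0,\qquad R_n=1-tY_n .$$

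The same polynomials give the companion vectors. In particular $R_n(0)=1$.

When $n$ is fixed we drop the subscripts $n$ and $n+1$ from the quantities formed at index $n$. Put

$$Z=\sigma R-\rho\,tP,\qquad V=\delta R-\zeta\rho^3\,tP-\theta\rho^2\,tZ. \tag{1}$$

Then

$$\rho=\langle R,R\rangle,\quad \sigma=\langle tP,P\rangle=Z(0),\quad \theta=\langle Z,Z\rangle,\quad \zeta=\langle tZ,Z\rangle,\quad \delta=V(0).$$

In this notation the two steps read

$$R_{n+1}=\frac{Z}{Z(0)},\qquad P_{n+1}=R_{n+1}+\rho_{n+1}\frac{P}{\rho}, \tag{2}$$

$$R_{n+2}=\frac{V}{V(0)},\qquad P_{n+2}=R_{n+2}+\rho_{n+2}\left(\frac{P}{\rho}+\frac{Z(0)\,Z}{\langle Z,Z\rangle}\right). \tag{3}$$

## 4. Properties of the Algorithm

For $n<m$ define the kernel polynomial

$$S_n=\sum_{k=0}^{n}\frac{\pi_k(0)\,\pi_k}{\langle\pi_k,\pi_k\rangle}.$$

Its $k$-th term does not change when $\pi_k$ is replaced by a nonzero multiple. Moreover,

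$$\langle S_n,f\rangle=f(0)\qquad\text{for all } f\in\Pi_n, \tag{4}$$

as one sees by taking $f=\pi_0,\dots,\pi_n$. We shall show that every index $n<m$ reached by the algorithm satisfies

$$R_n=\pi_n/\pi_n(0),\qquad P_n=\rho_nS_n. \tag{5}$$

The next lemma contains all of the computation.

**LEMMA 4.1.** *Suppose that $n<m$ and that (5) holds. Then $Z$ is a nonzero multiple of $\pi_{n+1}$. If $n+1<m$, then $V$ is a nonzero multiple of $\pi_{n+2}$.*

*Proof.* By (5) we have $R\perp\Pi_{n-1}$ and $\rho=h_n/\pi_n(0)^2\ne0$. Taking $f=R$ in (4) gives $\langle P,R\rangle=\rho\neq0$, so $P$ has degree exactly $n$. Taking $f=tg$ with $g\in\Pi_{n-1}$ gives $tP\perp\Pi_{n-1}$. Hence, by (1), $Z$ has degree $n+1$ and is orthogonal to $\Pi_{n-1}$. Also

$$\langle Z,P\rangle=\sigma\rho-\rho\sigma=0 .$$

Since $\Pi_{n-1}$ and $P$ span $\Pi_n$, we have $Z\perp\Pi_n$. Lemma 2.1 gives the first claim.

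Now let $n+1<m$. Then $\theta$ is a nonzero multiple of $h_{n+1}\neq0$, so $V$ has degree $n+2$. From $Z\perp\Pi_n$ we get $tZ\perp\Pi_{n-1}$, and therefore $V\perp\Pi_{n-1}$. We also get $\langle R,Z\rangle=0$, so pairing the definition of $Z$ with $Z$ gives

$$\langle tP,Z\rangle=\langle tZ,P\rangle=-\theta/\rho. \tag{6}$$

Consequently

$$\langle V,P\rangle=\delta\rho-\zeta\rho^3\sigma+\theta^2\rho=0,\qquad \langle V,Z\rangle=\zeta\rho^2\theta-\theta\rho^2\zeta=0 .$$

Since $\Pi_{n-1}$, $P$ and $Z$ span $\Pi_{n+1}$, we have $V\perp\Pi_{n+1}$. Lemma 2.1 gives the second claim. □

We first describe the run up to index $m$, whether or not the Lanczos process breaks down there.

**THEOREM 4.2.** *Let CSBCG be run with any choice among the allowed steps, and let $n$ be an index that it reaches.*

1. *We have $n\le m$, and the computed $x_n,\tilde x_n$ are the well-defined BCG iterates of index $n$. Moreover, $\rho_n\ne0$ if and only if $n<m$.*
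2. *If $n<m$, then $\sigma_n\ne0$ if and only if $x_{n+1}$ is well-defined, and $\theta_{n+1}\ne0$ if and only if $n+1<m$.*
3. *If $n+1<m$, at least one of the two steps is allowed.*

*Proof.* We show by induction that $n\le m$, that $R_n=\pi_n/\pi_n(0)$, and that $P_n=\rho_nS_n$ if $n<m$. This holds for $n=0$. If it holds for $n=m$, then $\rho_n=0$ and the run stops.

Suppose it holds for some $n<m$, and that a step leads to the index $k\in\{n+1,n+2\}$. By Lemma 4.1, $\theta$ is a nonzero multiple of $h_{n+1}$. A $2\times2$ step therefore requires $n+1<m$, and so $k\le m$. By Lemma 4.1 and (2) or (3), $R_k=\pi_k/\pi_k(0)$. If $k<m$, then $\rho_k\ne0$, and dividing the update of $P$ by $\rho_k$ gives

$$\frac{P_k}{\rho_k}=S_n+\left[\frac{Z(0)\,Z}{\langle Z,Z\rangle}\right]+\frac{R_k(0)\,R_k}{\langle R_k,R_k\rangle},$$

where the bracket is present only for a $2\times2$ step. The added terms are those of $S_k$ that are missing from $S_n$. Hence $P_k=\rho_kS_k$, and the induction is complete.

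Parts 1 and 2 now follow from Lemma 2.1, because $\rho_n$, $\sigma_n=Z(0)$ and $\theta_{n+1}$ are nonzero multiples of $h_n$, $\pi_{n+1}(0)$ and $h_{n+1}$ respectively. For part 3, if $\sigma_n=0$ then $\delta_n=-\theta_{n+1}^2\ne0$. □

In [2, Lemma 4.3], the absence of Lanczos breakdown at step $n$ is expressed by requiring that the $\rho_i$ with $i\le n$ and $\theta_{n+1}$ be nonzero. By parts 1 and 2, this is exactly the condition $n+1<m$. The main theorem follows, together with a description of how the run ends.

**THEOREM 4.3** (Bank and Chan). *Assume that the Lanczos process does not break down. Then a BCG iterate $x_k$ with $k>m$ can only be a repetition of $x_m$. Disregarding such repetitions, the following hold.*

1. *With any choice among the allowed steps, CSBCG computes only well-defined BCG iterates, and it does not stop before the last well-defined one.*
2. *If the $2\times2$ step is taken only when $\sigma_n=0$, CSBCG computes exactly the well-defined BCG iterates.*
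3. *If $A$ is nonsingular, the run ends at index $m\le N$ with $Ax_m=b$.*

*Proof.* Since $\pi_m(A)r_0=0$, we have $K_k=K_m$ for $k>m$, while $K_k^*\supseteq K_m^*$. A vector satisfying the conditions for $x_k$ therefore satisfies those for $x_m$, and equals $x_m$ by Lemma 2.1.

By Theorem 4.2, every computed iterate is well-defined, and the run stops either at $m$, or at $m-1$ with $x_m$ not well-defined. This proves part 1. Under the rule in part 2, an index $n+1\le m$ is missed only if $n$ is reached and $\sigma_n=0$, and then $x_{n+1}$ is not well-defined.

For part 3, suppose that $\pi_m=tf$. Then $Af(A)r_0=0$, so $f(A)r_0=0$. As $f$ is monic of degree $m-1$, this gives $h_{m-1}=\langle\pi_{m-1},f\rangle=0$, a contradiction. Thus $\pi_m(0)\ne0$, the run reaches $m$, and $r_m=\pi_m(A)r_0/\pi_m(0)=0$. □

## 5. Implementation Issues

The proof is now complete. We check that it covers two further descriptions of the algorithm in [2].

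**The four $2\times2$ systems.** In [2, Section 3], the composite step is defined implicitly. The vectors $x_{n+2}-x_n$ and $p_{n+2}-r_{n+2}$ are the combinations of $p_n$ and $z_{n+1}$ that make $r_{n+2}$ and $Ap_{n+2}$ orthogonal to $\tilde p_n$ and $\tilde z_{n+1}$, and similarly for the companions.

Let $n+1<m$. By (6), all four linear systems have the matrix

$$\begin{bmatrix}\langle tP,P\rangle&\langle tZ,P\rangle\\ \langle tP,Z\rangle&\langle tZ,Z\rangle\end{bmatrix}=\begin{bmatrix}\sigma&-\theta/\rho\\-\theta/\rho&\zeta\end{bmatrix},$$

whose determinant is $\delta/\rho^2$. They are therefore uniquely solvable exactly when the $2\times2$ step is allowed.

The formulas of Section 3 solve these systems, because $R_{n+2}$ and $tP_{n+2}$ are both orthogonal to $\Pi_{n+1}$, which contains $P$ and $Z$. For $tP_{n+2}$ this follows from (4) and (5) when $n+2<m$. When $n+2=m$, it follows from $P_m=R_m\perp\Pi_m$.

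If $n+1=m$ and there is no Lanczos breakdown, then $z_{n+1}=0$, and neither formulation permits a composite step. The two formulations thus agree under the hypothesis of Theorem 4.3.

**The residual-based rule.** In practice, [2, Section 5] takes a $2\times2$ step if

$$\|z_{n+1}\|>|\sigma_n|\,\|r_n\|\qquad\text{and}\qquad|\sigma_n|\,\|V(A)r_0\|<|\delta_n|\,\|z_{n+1}\|,$$

and a $1\times1$ step otherwise.

If $n+1<m$, this rule selects an allowed step. Indeed, $\theta_{n+1}\ne0$, so $z_{n+1}\ne0$. The second inequality forces $\delta_n\ne0$, and both inequalities hold when $\sigma_n=0$. If $n+1=m$ and there is no Lanczos breakdown, then $z_{n+1}=0$. The rule then selects the $1\times1$ step, which is allowed whenever $x_m$ is well-defined.

Parts 1 and 3 of Theorem 4.3 therefore apply to this rule. By design it may also pass over a well-defined iterate with a large residual, which is why the word "exactly" requires the rule in part 2. By Theorem 4.2, any well-defined iterate skipped in this way is available as $x_n+\rho_np_n/\sigma_n$.

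## 6. An Example

Take one block of the last test problem in [2]:

$$A=\begin{pmatrix}\epsilon&1\\-1&\epsilon\end{pmatrix},\qquad r_0=\tilde r_0=\begin{pmatrix}1\\0\end{pmatrix}.$$

Here $\pi_1=t-\epsilon$, $\pi_2=(t-\epsilon)^2+1$ and $m=2$. At $n=0$ we find

$$\rho=1,\qquad \sigma=\epsilon,\qquad \theta=-1,\qquad \zeta=-\epsilon,\qquad \delta=-(1+\epsilon^2).$$

Then (1) gives $Z=-\pi_1$ and $V=-\pi_2$, in agreement with Lemma 4.1. The iterate $x_1$ is well-defined only for $\epsilon\ne0$. The composite step is allowed for every real $\epsilon$, and it produces the exact solution.
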